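\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\S{{\mathbb S}}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title[Proper statistics with the noncentrality property]{Proper Statistics with the Noncentrality Property and a Characterization of the Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62E10. Secondary: 60G50, 53C12.}
\keywords{Characterization of the normal distribution, noncentral chi-square statistic, Markov functions, Laplacian algebras}

\begin{document}

\begin{abstract}
By a theorem of Kagan and Shalaevski, $n\ge2$ i.i.d.\ random variables are normal if the law of $\sum(\X_i+a_i)^2$ is determined by $\sum a_i^2$. Cook and Ejsmont treated a pair of independent vectors. We let the statistic be unknown as well. Let $T:\R^n\to\R^k$ be continuous and proper, and suppose that the law of $T(\X+a)$ is determined by $T(a)$. Assume either that $T$ is homogeneous and $\X$ is not confined to a proper subspace, or that $\X$ has an absolutely continuous component and one of the following holds: $T$ is even, $\X$ is symmetric, or $\X$ is centered with finite variance. We prove that $T$ has the same level sets as a polynomial map, and we describe all such $T$ and $\X$ in terms of Laplacian algebras. If $k=1<n$, then $T$ is a function of a shifted positive definite quadratic form, and $\X$ is normal whenever it consists of two independent subvectors. If $k<n$ and the coordinates of $\X$ are independent, then at most $k-1$ of them are non-normal.
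\end{abstract}
\maketitle

\section{Introduction}
\begin{quote}
\textit{Yu.\,V. Linnik conjectured that the property of the normal law formulated above is a characteristic one.}

A.\,M. Kagan and O.\,V. Shalaevski \cite{KS}, translated from the Russian.
\end{quote}

If $\X$ is a standard normal vector in $\R^n$, then the law of $|\X+a|^2$ is determined by the number $|a|^2$. This is why the power of the chi-square test can be tabulated against a single noncentrality parameter. Kagan and Shalaevski \cite{KS} confirmed Linnik's conjecture that no non-normal i.i.d.\ sample of size $n\geq2$ has this property. Cook \cite{Cook} showed that it is enough for $\X$ to consist of two independent subvectors, and Kagan and Letac \cite{KL} obtained a related result for the analysis of variance. Ejsmont \cite{Ejs} proved, for variables with all moments, that the quadratic term of the statistic can be replaced by arbitrary random variables attached to the two subvectors. His characterization was generalized and turned into a test in \cite{EMO}.

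In these results the form of the statistic is prescribed. They leave open the possibility that other error distributions have noncentral statistics of their own, such as an $\ell^p$ norm or the log-likelihood. We show that under mild conditions this never happens for independent errors. The property determines both the distribution and the statistic.

By a \emph{proper statistic} we mean a continuous map $T:\R^n\to\R^k$ such that $|T(x)|\to\infty$ as $|x|\to\infty$. Its level sets are called \emph{fibres}. A random vector $\X$ in $\R^n$ is \emph{compatible} with $T$ if the following noncentrality property holds:
\begin{equation}\label{eq:main}
T(a)=T(b)\quad\Longrightarrow\quad T(\X+a)\ \text{ and }\ T(\X+b)\ \text{ have the same law.}
\end{equation}
Let $\S_N$ be the sum of $N$ independent copies of $\X$. The vector $\X$ is \emph{spread out} if the law of some $\S_N$ has a nonzero absolutely continuous component. We shall need \emph{any one} of three conditions.
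\begin{itemize}
\item[(A)] $T$ is homogeneous, in the sense that $T(a)=T(b)$ implies $T(sa)=T(sb)$ for all real $s$, and $\X$ is not concentrated on a proper linear subspace.
\item[(B)] $\X$ is spread out and $-\X$ is also compatible with $T$. For compatible $\X$, the second requirement is automatic if $T$ is even or $\X$ is symmetric.
\item[(C)] $\X$ is spread out, $E|\X|^2<\infty$, and either $E\X=0$ or $k=1<n$.
\end{itemize}
None of them requires $T$ to be smooth or convex, and (A) and (B) involve no moments. For a proper statistic $T$ and a compatible $\X$ satisfying one of these conditions, we prove the following.
\begin{enumerate}
\item After an affine change of variables, the fibres of $T$ are the common level sets of an algebra of polynomials which contains $|x|^2$ and is closed under the Laplacian. Every such algebra occurs. In these variables a random vector is compatible with $T$ exactly when its characteristic function is constant on the fibres (Theorem \ref{th:class}).
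\item If $k<n$ and the coordinates of $\X$ are independent, then at most $k-1$ of them are non-normal. So for an i.i.d.\ sample, reducing the dimension even by one forces normality (Theorem \ref{th:normal}).
\item If $k=1<n$, then $T$ is a monotone function of a shifted positive definite quadratic form and $\X$ is elliptically symmetric. If $\X$ consists of two independent subvectors, it is normal (Corollary \ref{cor:real}).
\end{enumerate}

Condition \eqref{eq:main} is also Dynkin's criterion \cite{Dynkin} for $T(\S_N+a)$ to be a Markov chain whose transition kernel does not depend on $a$. Thus we classify the continuous proper Markov functions of all symmetric spread-out random walks in $\R^n$. For $n\ge2$, the real-valued ones come only from Kingman's radial walks \cite{Kingman}. The usual source of \eqref{eq:main} is a group which preserves the law of $\X$ and has $T$ as a maximal invariant \cite[Section 6.3]{LR}. Our classification also contains statistics which come from no group of affine maps.

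The closest work on the side of the statistic belongs to Riemannian geometry. Lytchak and Radeschi \cite{LyR} proved that singular Riemannian foliations of spheres with closed leaves are algebraic, by showing that averaging over the leaves preserves polynomials. Mendes and Radeschi \cite{MR} introduced Laplacian algebras and related them to partitions of spheres into equidistant submanifolds; see also \cite{LMR}. We take both the averaging strategy and the notion of a Laplacian algebra from these papers. Their proofs of algebraicity start from a given metric and smooth equidistant leaves. We start from a continuous map and one unknown convolution operator, so the metric and the regularity have to be produced. This is done in Propositions \ref{prop:degree} and \ref{prop:algebra}.

Section 2 collects what we need about averaging and Laplacian algebras. Section 3 contains the theorems and their proofs, followed by examples and two open problems.

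\section{Fibres and polynomials}

We write $B_r$ for the closed ball of radius $r$ about the origin, and $\cP_d$ for the space of polynomials of degree at most $d$, with $\cP_{-1}=\{0\}$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For a tempered function $f$, the support of $\hat f$ is denoted by $\spec f$. ``Almost everywhere'' refers to Lebesgue measure.

For a random vector $\X$ with characteristic function $\varphi=\varphi_\X$ put
$$Pf(a)=P_\X f(a)=Ef(\X+a).$$
Then $\widehat{Pf}=\varphi\hat f$ for $f\in L^2(\R^n)$. A proper statistic $T$ is a closed map, so a continuous function which is constant on its fibres is a continuous function of $T$. Hence $\X$ is compatible with $T$ if and only if $P$ preserves the class of bounded continuous functions constant on the fibres. It suffices to test functions vanishing at infinity. In particular, independent sums and mixtures of compatible vectors are compatible.

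Let $\sigma_N$ be the mass of the singular part of the law of $\S_N$. Then $\sigma_{N+N'}\le\sigma_N\sigma_{N'}$. Together with the Riemann--Lebesgue lemma, this shows that a spread-out vector satisfies
\begin{equation}\label{eq:spread}
\sigma_N\le C\rho^N\ \text{ for some }\rho\in(0,1),\qquad \sup_{|\xi|\ge\tau}|\varphi(\xi)|<1\ \text{ for every }\tau>0.
\end{equation}

The image of Lebesgue measure under $T$ is locally finite. We can therefore disintegrate Lebesgue measure into probability measures $m_t$ carried by the fibres $T^{-1}(t)$. Define the \emph{averaging operator}, almost everywhere, by
$$Mf(x)=\int f(y)\,m_{T(x)}(dy).$$
It has the following properties.
\begin{itemize}
\item (Projection) $M$ is positive, $M1=1$ and $M^2=M$. We have $M(uf)=uMf$ whenever $u$ is almost everywhere a Borel function of $T$. On $L^2(\R^n)$, $M$ is the orthogonal projection onto the subspace $H$ of functions of $T$.
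\item (Locality) For each $r$ there is $R(r)$ such that every fibre meeting $B_r$ lies in $B_{R(r)}$. So $M$ preserves local boundedness and compactness of supports. Moreover $\int wMf=\int fMw$ for locally bounded $f$ and compactly supported $w\in L^2$.
\item (Invariance) If $\X$ is compatible with $T$, then $PH\subset H$. Indeed, the functions $g\circ T$ with $g$ continuous and compactly supported are dense in $H$.
\end{itemize}

Following \cite{MR}, a unital algebra $\cA$ of real polynomials on $\R^n$ is called \emph{Laplacian} if $|x|^2\in\cA$ and $\Delta\cA\subset\cA$. The identity
$$\Delta(|x|^2p)-|x|^2\Delta p=2np+4x\cdot\nabla p$$
shows that $\cA$ is closed under $x\cdot\nabla$. So $\cA$ contains the homogeneous components of its elements.

The \emph{fibres} of $\cA$ are the classes of the relation ``$p(x)=p(y)$ for all $p\in\cA$''. They are permuted by the dilations $x\mapsto sx$, $s\ne0$. By Hilbert's basis theorem, applied to the ideal generated by the polynomials $p(x)-p(y)$, they are the fibres of a proper statistic $\Pi=(|x|^2,p_2,\dots,p_l)$ with homogeneous $p_i\in\cA$.

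Let $C_\cA$ be the space of continuous complex functions which vanish at infinity and are constant on the fibres of $\cA$. Let $\cG$ be the complex span of the functions $p(x)e^{-t|x|^2}$ with $p\in\cA$ and $t>0$.

\begin{lem}\label{lem:fourier}
Let $\cA$ be a Laplacian algebra.
\begin{itemize}
\item[(a)] $\cG$ is uniformly dense in $C_\cA$. It is closed under products, the Fourier transform, its inverse, and convolution.
\item[(b)] If $u\in C_\cA$ and $|u(x)|\le Ce^{-\epsilon|x|^2}$ for some $\epsilon>0$, then $\hat u\in C_\cA$.
\item[(c)] If $\varphi_\X$ is constant on the fibres of $\cA$, then $\X$ is compatible with every proper statistic having these fibres.
\end{itemize}
\end{lem}
\begin{proof}
Clearly $\cG$ is an algebra. It is dense by the Stone--Weierstrass theorem on $\Pi(\R^n)$. The Fourier transform of $p(x)e^{-|x|^2/2}$ is
$$(2\pi)^{n/2}\,(e^{\Delta/2}p)(-i\xi)\,e^{-|\xi|^2/2},$$
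which lies in $\cG$ when $p\in\cA$. Since $\cG$ is invariant under dilations, including $x\mapsto-x$, part (a) follows.

For (b), choose $s_j\in\cG$ converging uniformly to $ue^{\epsilon|x|^2/2}\in C_\cA$. Then $s_je^{-\epsilon|x|^2/2}\to u$ in $L^1$. So $\hat u$ is a uniform limit of elements of $\cG$.

For (c), let $f\in\cG$. Part (b) applied to $u=\varphi\hat f$ gives $Pf\in C_\cA$. By density, $PC_\cA\subset C_\cA$.
\end{proof}

We also use four classical results.
\begin{itemize}
\item (Bernstein, see \cite{Boas}) If $|u|\le1$ and $\spec u\subset B_1$, then $u$ has a smooth version. Its derivatives of all orders in any unit direction are bounded by $1$.
\item (Chebyshev) If a real polynomial $q$ of degree at most $N$ satisfies $|q|\le K$ on $[-1,1]$, then $|q(s)|\le K(2|s|)^N$ for $|s|\ge1$.
\item (Stone \cite{Stone}) Suppose that $|\varphi(\xi)|<1$ for $\xi\ne0$, and that $\X$ has mean $\mu$ and finite covariance $\Sigma$. Let $\gamma$ be the density of $N(0,\Sigma)$. If $f$ is continuous with compact support, then uniformly in $a$,
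\begin{equation}\label{eq:llt}
N^{n/2}P^Nf(a)-\gamma\big((a+N\mu)/\sqrt N\big)\int f\longrightarrow0 .
\end{equation}
\item (Marcinkiewicz, see \cite{Lukacs}) A characteristic function which equals the exponential of a polynomial near the origin is normal.
\end{itemize}
Degenerate normal laws, including constants, count as normal.

\section{The characterization theorems}

The main step is to show that averaging over the unknown fibres maps polynomials to polynomials.

\begin{prop}\label{prop:degree}
Let $\X$ be spread out and compatible with a proper statistic $T$. Suppose that $\X$ is symmetric, or that $E\X=0$ and $E|\X|^2<\infty$. Then $M\cP_d\subset\cP_d$ for every $d$.
\end{prop}
\begin{proof}
\emph{The symmetric case.} Here $P$ need not be defined on polynomials, so we work with spectra. The operator $P$ is self-adjoint on $L^2$ and preserves $H$. Therefore $M$ commutes with $P$ and with its spectral projections.

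Given $\tau>0$, use \eqref{eq:spread} to choose $\theta<1$ and then $\eta=\eta(\tau)>0$ with
$$B_{2\eta}\subset\{\varphi>\theta\}\subset B_\tau.$$
The Fourier multiplier $1_{\{\varphi>\theta\}}$ is a spectral projection of $P$. So $f\in L^2$ and $\spec f\subset B_{2\eta}$ imply $\spec Mf\subset B_\tau$. We claim that
\begin{equation}\label{eq:spec}
\spec f\subset B_{\eta(\tau)}\quad\Longrightarrow\quad\spec Mf\subset B_\tau
\end{equation}
whenever both $f$ and $M|f|$ have polynomial growth. Take a Schwartz function $h$ with $\spec h\subset B_1$ and $|h|\le h(0)=1$, and put $f_j(x)=f(x)h(x/j)$. Then $f_j\in L^2$, and $\spec f_j\subset B_{2\eta}$ for large $j$. Moreover $Mf_j\to Mf$ almost everywhere and $|Mf_j|\le M|f|$. So the convergence holds in the sense of tempered distributions, which proves \eqref{eq:spec}.

Next we bound the growth of $M|f|$ for polynomials $f$. Put $\eta=\eta(1)$ and $R=R(1)$. For even $N$ let
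$$f_N(y)=\sin^N(\eta y_1/N),\qquad u_N=Mf_N.$$
The spectrum of $f_N$ lies in $B_\eta$ for every $N$. Hence $0\le u_N\le1$ and $\spec u_N\subset B_1$, and we take the smooth version of $u_N$. By locality, $u_N\le(\eta R/N)^N$ on $B_1$.

Fix a unit vector $v$, and let $q$ be the Taylor polynomial of degree $N-1$ of $s\mapsto u_N(sv)$ at zero. Bernstein's inequality gives
$$|u_N(sv)-q(s)|\le |s|^N/N!\le(e|s|/N)^N,\qquad s\in\R.$$
Thus $|q|\le\big((\eta R)^N+e^N\big)N^{-N}$ on $[-1,1]$. Chebyshev's inequality now yields, for $|x|\ge1$,
$$N^Nu_N(x)\le(2|x|)^N\big((\eta R)^N+e^N\big)+(e|x|)^N\le(K|x|)^N,\qquad K=2\eta R+3e.$$
By Jensen's inequality, for $1\le d\le N$ and almost every $x$ with $|x|\ge1$,
$$\int|N\sin(\eta y_1/N)|^d\,m_{T(x)}(dy)\le(K|x|)^d.$$
Let $N\to\infty$. Fatou's lemma gives $\int|y_1|^d\,m_{T(x)}(dy)\le(K|x|/\eta)^d$. The same holds for the other coordinates. Together with locality, this shows that
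\begin{equation}\label{eq:growth}
M|p|(x)\le C_p(1+|x|)^d\qquad\text{for }p\in\cP_d.
\end{equation}

We may now apply \eqref{eq:spec} to $f=p$, with every $\tau>0$. It follows that $\spec Mp\subset\{0\}$, so $Mp$ is a polynomial. By \eqref{eq:growth} its degree is at most $d$.

\medskip
\emph{The centered case.} Let $w\in L^2$ have compact support and vanishing moments of all orders up to $d$. We show that the same moments of $Mw$ vanish.

Put $f=Mw\in H$ and $g=Mw-w\in H^\perp$. Both functions have compact support, and $\hat f(\xi)-\hat g(\xi)=\hat w(\xi)=O(|\xi|^{d+1})$. Suppose that $f$ has a nonzero moment of order at most $d$. Then the Taylor series of $\hat f$ and $\hat g$ begin with the same nonzero homogeneous polynomial $q$, of some degree $j\le d$. Since $P^Nf\in H$, Plancherel's theorem gives
\begin{equation}\label{eq:orth}
N^{j+n/2}\int\varphi(\xi)^N\hat f(\xi)\overline{\hat g(\xi)}\,d\xi=0\qquad\text{for all }N.
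\end{equation}

The covariance $\Sigma$ of $\X$ is nonsingular, because $\X$ is spread out. So $|\varphi(\xi)|\le e^{-c|\xi|^2}$ on some ball $B_\tau$, with $c>0$. By \eqref{eq:spread}, the contribution to \eqref{eq:orth} from outside $B_\tau$ tends to zero. On $B_\tau$ we have $|\hat f\hat g|\le C|\xi|^{2j}$. Substituting $\xi/\sqrt N$ for $\xi$ and using dominated convergence, we find that the left side of \eqref{eq:orth} tends to
$$\int e^{-\xi\cdot\Sigma\xi/2}|q(\xi)|^2d\xi>0.$$
This is a contradiction.

Hence $\int wMp=\int pMw=0$ for every $p\in\cP_d$ and every such $w$. The functional $w\mapsto\int wMp$, on compactly supported $L^2$ functions, is therefore a linear combination of the moments of order at most $d$. This means that $Mp\in\cP_d$.
\end{proof}

By an \emph{affine change of variables} we mean the replacement of $T(x)$ by $T(c+Lx)$ and of each random vector $\X$ by $L^{-1}\X$, where $L$ is an invertible matrix. This preserves compatibility. It multiplies Lebesgue measure by a constant, so it also carries the averaging operator of the old statistic to that of the new one.

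\begin{prop}\label{prop:algebra}
Let $\X$ be spread out and compatible with a proper statistic $T$, and suppose that $M\cP_d\subset\cP_d$ for every $d$. Then, after an affine change of variables, the fibres of $T$ are those of a Laplacian algebra, and the characteristic function of every compatible vector is constant on them.
\end{prop}
\begin{proof}
\emph{Step 1: the metric.} Put $q=M|x|^2\in\cP_2$. By locality, $q\ge r^2$ outside $B_{R(r)}$. So $q(x)\to\infty$ as $|x|\to\infty$, and the quadratic part of $q$ is positive definite. Since $Mq=q$, an affine change of variables arranges that
$$M|x|^2=|x|^2.$$
Thus $|x|$ is almost everywhere a function of $T$, and $M$ commutes with multiplication by radial functions.

\medskip
\emph{Step 2: the algebra.} Let $\cA$ be the image of the real polynomials under $M$. It consists of the real polynomials which are almost everywhere Borel functions of $T$. So it is an algebra containing $1$ and $|x|^2$.

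Let $\omega$ be either $e^{-t|x|^2}$ or the indicator of a ball $B_r$. Then $M$ is an orthogonal projection in $L^2(\omega\,dx)$, and it preserves every $\cP_d$. Consequently
\begin{equation}\label{eq:Q}
MQ_d=Q_dM,
\end{equation}
where $Q_d$ is the orthogonal projection of $L^2(\omega\,dx)$ onto $\cP_d\ominus\cP_{d-1}$. For $\omega=e^{-t|x|^2}$ the range of $Q_d$ is spanned by Hermite polynomials, and $\Delta-2t\,x\cdot\nabla$ acts on it as multiplication by $-2td$. So on polynomials $M$ commutes with $\Delta-2t\,x\cdot\nabla$ for all $t>0$, and hence with $\Delta$. Therefore $\cA$ is Laplacian.

We have $\cG\subset H$ and $M(pe^{-|x|^2})=(Mp)e^{-|x|^2}$ for all polynomials $p$. The functions $pe^{-|x|^2}$ are dense in $L^2$, so $H$ is the $L^2$ closure of $\cG$. By Lemma \ref{lem:fourier}(a), $H$ is invariant under the Fourier transform.

\medskip
\emph{Step 3: continuous elements of $H$.} We claim that every bounded continuous $v\in H$ is constant on the fibres of $\cA$. Choose $s_j\in\cG$ with $s_j\to v$ in $L^2$, and let $\gamma_t$ be the density of $N(0,tI)$. The functions $s_j*\gamma_t$ lie in $\cG$ and converge uniformly to $v*\gamma_t$. Also $v*\gamma_t\to v$ pointwise as $t\to0$. This proves the claim.

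Taking $v=g\circ T$, with $g$ continuous and compactly supported, we see that $T$ is constant on the fibres of $\cA$. If $\Y$ is any compatible vector, then $P_\Y\gamma_1\in H$. So its Fourier transform $\varphi_\Y(\xi)e^{-|\xi|^2/2}$ lies in $H$ as well. Hence $\varphi_\Y$ is constant on the fibres of $\cA$.

\medskip
\emph{Step 4: the fibres coincide.} It remains to rule out that $T$ merges some fibres of $\cA$ within a null set. Let $T(a)=T(b)$.

Every $f\in C_\cA$ is a function of $\Pi$. So it agrees almost everywhere with a Borel function $f_0$ of $T$ satisfying $|f_0|\le\|f\|_\infty$. Since $\S_N$ is compatible, $Ef_0(\S_N+a)=Ef_0(\S_N+b)$. The probability that $\S_N$ lies in a given null set is at most $\sigma_N$. By \eqref{eq:spread},
\begin{equation}\label{eq:ab}
|P^Nf(a)-P^Nf(b)|\le4C\rho^N\|f\|_\infty,\qquad f\in C_\cA.
\end{equation}

Let $u\in C_\cA$ have compact support, and fix $\rho_1\in(\rho,1)$. For all small $s>0$ we have $|\varphi(s\xi)|\ge\rho_1$ on the support of $u$. Put
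$$f_N(x)=\int u(\xi)\varphi(s\xi)^{-N}e^{is\xi\cdot x}d\xi.$$
By Step 3 and Lemma \ref{lem:fourier}(b), $f_N\in C_\cA$. Moreover
$$\|f_N\|_\infty\le\rho_1^{-N}\|u\|_1,\qquad P^Nf_N(x)=\hat u(-sx).$$
Letting $N\to\infty$ in \eqref{eq:ab} gives $\hat u(-sa)=\hat u(-sb)$ for all small $s>0$. Both sides are entire functions of $s$, so $\hat u(a)=\hat u(b)$.

By multiplying with radial cutoffs, we extend this equality to all $u\in\cG$. The Fourier transform maps $\cG$ onto itself, and $\cG$ separates the fibres of $\cA$. So $a$ and $b$ lie in the same fibre of $\cA$.
\end{proof}

The two propositions give the classification.

\begin{theo}\label{th:class}
For a proper statistic $T:\R^n\to\R^k$ the following are equivalent.
\begin{itemize}
\item[(i)] Some random vector $\X$ is compatible with $T$ and satisfies {\rm(A)}, {\rm(B)} or {\rm(C)}.
\item[(ii)] Some centered normal vector with nonsingular covariance is compatible with $T$.
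\item[(iii)] After an affine change of variables, the fibres of $T$ are those of a Laplacian algebra.
\end{itemize}
In the variables of {\rm(iii)}, an arbitrary random vector is compatible with $T$ if and only if its characteristic function is constant on the fibres of $T$.
\end{theo}
\begin{proof}
Lemma \ref{lem:fourier}(c) shows that (iii) implies (ii). Statement (ii) implies (i), with condition (B). To deduce (iii) from (i), it is enough to find a compatible vector satisfying the assumptions of Proposition \ref{prop:degree}.

Under (B), take the difference of two independent copies of $\X$.

Under (A), the vector $s\X$ is compatible for every real $s\ne0$. Indeed, if $f$ is constant on the fibres, then so is $x\mapsto f(sx)$, and $T(a)=T(b)$ implies $T(a/s)=T(b/s)$. Now take copies $\X^{(1)},\dots,\X^{(n)}$ of $\X$ and standard normal variables $\zeta_1,\dots,\zeta_n$, all independent. The vector $\sum_i\zeta_i\X^{(i)}$ is symmetric. It is compatible because it is a mixture of independent sums of compatible vectors. With positive probability the $\X^{(i)}$ are linearly independent, and on this event the conditional law of the sum has a density. So the sum is spread out.

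Under (C), we show that $\mu=E\X$ must vanish when $k=1<n$. The complement of a ball is connected, so after a change of sign $T(x)\to+\infty$ as $|x|\to\infty$. Suppose that $\mu\neq0$. For large $N$ the intermediate value theorem gives $s_N\ge0$ with $T(s_N\mu)=T(-N\mu)$. Let $f$ be a continuous, compactly supported function of $T$ with $\int f=1$. Compatibility gives $P^Nf(s_N\mu)=P^Nf(-N\mu)$. But by \eqref{eq:llt},
$$N^{n/2}P^Nf(s_N\mu)\to0,\qquad N^{n/2}P^Nf(-N\mu)\to\gamma(0)>0.$$
So $\mu=0$, and we can take $\X$ itself.

In the last assertion, sufficiency is Lemma \ref{lem:fourier}(c). For necessity, apply the two propositions to a standard normal vector. In the variables of (iii) we already have $M|x|^2=|x|^2$, so no further change of variables is needed.
\end{proof}

We now add independence. The directional differentiation in the next proof is the device used in the classical proof of the Darmois--Skitovich theorem; see \cite{KLR}.

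\begin{prop}\label{prop:indep}
Let $T:\R^n\to\R^k$ satisfy the equivalent conditions of Theorem \ref{th:class}. Let $\X=\Y_1+\dots+\Y_m$ be compatible with $T$, where the $\Y_j$ are independent and take values in linear subspaces $V_j$ with $V_i\cap V_j=\{0\}$ for $i\ne j$. Then almost every $\xi\in\R^n$ lies in a linear subspace of dimension at most $k$ which contains a nonzero vector of $V_j$ for every $j$ such that $\Y_j$ is non-normal.
\end{prop}
\begin{proof}
We work in the variables of Theorem \ref{th:class}(iii), with Laplacian algebra $\cA$. The required subspace will be
$$U_\xi=\{\nabla p(\xi):p\in\cA\}.$$
It contains $\xi$, because $|x|^2\in\cA$.

Let $r=\max_\xi\dim U_\xi$. Choose $q_1,\dots,q_r\in\cA$ whose gradients are independent at some point, and hence almost everywhere. The map $(q_1,\dots,q_r)$ is injective on a small $r$-dimensional disc, and therefore so is $T$. By invariance of domain, $r\le k$.

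Solve the linear system $W\cdot\nabla q_1=\dots=W\cdot\nabla q_r=0$ over the field of rational functions and clear denominators. We get polynomial vector fields $W_1,\dots,W_{n-r}$ which form a basis of $U_\xi^\perp$ for almost every $\xi$. In particular, $W_l\cdot\nabla p\equiv0$ for all $p\in\cA$. Let $D\geq0$ bound their degrees, and put $\ell=(m-1)(D+1)$.

Let $\pi_i$ be the orthogonal projection onto $V_i$. On a small ball $B_\delta$ the principal logarithms satisfy
$$\log\varphi_\X=f_1+\dots+f_m,\qquad f_i=\log\varphi_{\Y_i},$$
and $f_i(\xi)$ depends only on $\pi_i\xi$. By Theorem \ref{th:class}, $\log\varphi_\X$ is constant on the fibres. Let $Q_d$ be the projections in \eqref{eq:Q} for $L^2(B_\delta)$. Then the real and imaginary parts of $\sum_iQ_df_i$ belong to $\cA$.

Each $Q_df_i$ is a polynomial in $\pi_i\xi$. To see this, write $\xi=(\xi',\xi'')\in V_i\oplus V_i^\perp$. Under the uniform law on $B_\delta$, the conditional expectation of $\xi'^\alpha\xi''^\beta$ given $\xi'$ equals
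$$c_\beta\,\xi'^\alpha(\delta^2-|\xi'|^2)^{|\beta|/2},$$
where $c_\beta=0$ for odd $|\beta|$. So this conditional expectation preserves every $\cP_d$. Being an orthogonal projection, it commutes with $Q_d$.

Fix $j$ with $\Y_j$ non-normal. By Marcinkiewicz's theorem $f_j$ is not a polynomial, so $Q_df_j\ne0$ for some $d>\ell$. This polynomial has degree exactly $d$. Take the homogeneous components of degree $d$ of all the $Q_df_i$, and then either their real parts or their imaginary parts. We obtain real homogeneous polynomials $p_i$ of degree $d$, some possibly zero, such that
$$p_i=p_i\circ\pi_i,\qquad p_j\ne0,\qquad p_1+\dots+p_m\in\cA.$$

Let $W$ be one of the fields $W_l$, and put $h_i=W\cdot\nabla p_i$. Then $\sum_ih_i=0$, and we claim that $h_j=0$. If $e\perp V_i$, then $\nabla p_i$ is constant in the direction $e$, so $\partial_e^{D+1}h_i=0$. For $i\ne j$ we have $\pi_j(V_i^\perp)=V_j$, because a vector of $V_j$ orthogonal to $\pi_j(V_i^\perp)$ lies in $V_i\cap V_j$. Given $v\in V_j$, we can therefore choose $e_i\perp V_i$ with $\pi_je_i=v$. Then
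\begin{equation}\label{eq:kill}
\prod_{i\ne j}\partial_{e_i}^{D+1}h_j=0.
\end{equation}

Write $\xi=(\xi',\xi'')\in V_j\oplus V_j^\perp$. Suppose that $h_j\ne0$, and let $h$ be its part of highest degree in $\xi''$. We have $\partial_{e_i}=\partial_v+\partial_{e_i-v}$, and the second term lowers the degree in $\xi''$. So \eqref{eq:kill} gives $\partial_v^\ell h=0$ for all $v\in V_j$. Thus $h$ has degree less than $\ell$ in $\xi'$. But every monomial of $W\cdot\nabla p_j$ has degree at least $d-1\ge\ell$ in $\xi'$. This contradiction proves the claim.

It follows that $\nabla p_j(\xi)\in U_\xi\cap V_j$ for almost every $\xi$. This vector is nonzero almost everywhere.
\end{proof}

\begin{theo}\label{th:normal}
Let $k<n$, and let $\X$ be compatible with a proper statistic $T:\R^n\to\R^k$. Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, or more generally that $T$ satisfies the equivalent conditions of Theorem \ref{th:class}.
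\begin{itemize}
\item[(a)] If $\X$ consists of $m>k$ independent subvectors, then at most $k-1$ of them are non-normal. In particular, if the coordinates of $\X$ are i.i.d., then they are normal.
\item[(b)] Suppose that $\X=\sum_{j=1}^m\Y_jv_j$, with independent real variables $\Y_j$ and nonzero vectors $v_j\in\R^n$. Then the $v_j$ for which $\Y_j$ is non-normal span a space of dimension at most $k-1$.
\end{itemize}
\end{theo}
\begin{proof}
(a) Apply Proposition \ref{prop:indep} to the coordinate subspaces of the subvectors. Suppose that $s$ subvectors are non-normal, and let $V$ be the direct sum of their subspaces. Almost every $\xi$ lies in a space of dimension at most $k$ containing $s$ independent vectors of $V$. So $s\le k<m$, and hence $V\ne\R^n$. We can therefore take $\xi\notin V$, which gives $s+1\le k$.

(b) Group together the terms with parallel $v_j$. By Cram\'er's decomposition theorem, a group is normal only if all its terms are. Let $V$ be the span in the statement. By Proposition \ref{prop:indep}, $\dim(V+\R\xi)\le k<n$ for almost every $\xi$. Hence $\dim V\le k-1$.
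\end{proof}

The bound $k-1$ is attained. Take $T(x)=(x_1,\dots,x_{k-1},\,x_k^2+\dots+x_n^2)$, with the first $k-1$ coordinates of $\X$ arbitrary and the others standard normal, all independent.

Part (b) applies to statistics which are proper only as functions of a linear image of the sample, such as the vector of residuals in a linear model.

For real-valued statistics we obtain the theorems of Kagan--Shalaevski and Cook, with the chi-square form of the statistic now part of the conclusion.

\begin{cor}\label{cor:real}
Let $n\ge2$, let $\X$ be compatible with a proper statistic $T:\R^n\to\R$, and assume {\rm(A)}, {\rm(B)} or {\rm(C)}. Then
$$T(x)=g\big((x-c)\cdot K(x-c)\big)$$
for a point $c$, a positive definite matrix $K$ and a strictly monotone continuous function $g$. The vector $K^{1/2}\X$ is spherically symmetric. If in addition $(\X_1,\dots,\X_m)$ and $(\X_{m+1},\dots,\X_n)$ are independent for some $1\le m<n$, then $\X$ has the law $N(0,\sigma^2K^{-1})$ for some $\sigma>0$.
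\end{cor}
\begin{proof}
In the variables of Theorem \ref{th:class}(iii), the value $T(x)$ determines $|x|$. The spheres $|x|=r$ are connected, so their images under $T$ are pairwise disjoint intervals. All but countably many of these intervals are single points, and by continuity all of them are. Thus $T(x)=g(|x|^2)$ with $g$ continuous and injective. By Theorem \ref{th:class}, the characteristic function of the transformed vector is radial. Returning to the original variables gives the first two assertions. The last one follows from Theorem \ref{th:normal}(a) with $k=1$.
\end{proof}

For example, let $\|\cdot\|$ be a norm on $\R^n$ which does not come from an inner product. Then, by (A), there is no random vector with support spanning $\R^n$ for which the law of $\|\X+a\|$ is determined by $\|a\|$.

\begin{center} Open Problems and Remarks
\end{center}

\noindent\textbf{Remark 1.} The classification has a geometric form. In the variables of Theorem \ref{th:class}(iii), the uniform law on $B_r$ is compatible with $T$. Comparing supports, we see that $T(a)=T(b)$ implies $T(a+B_r)=T(b+B_r)$ for every $r$. So the fibres are equidistant. The correspondence between Laplacian algebras and partitions of the sphere into smooth equidistant submanifolds is the subject of \cite{MR}.

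The invariants of a compact orthogonal group form a Laplacian algebra. This accounts for the chi-square statistic, the Wishart matrix and the order statistics. There are other examples. Ferus, Karcher and M\"unzner \cite{FKM} constructed quartic forms $F$ with $|\nabla F|^2=16|x|^6$ and $\Delta F=c|x|^2$ whose regular level sets on the sphere are not orbits of any orthogonal group. The algebra generated by $|x|^2$ and $F$ is Laplacian. So the standard normal vector is compatible with $T=(|x|^2,F)$, although $T$ is not a maximal invariant of any group of affine maps.

\medskip
\noindent\textbf{Remark 2.} Theorem \ref{th:class} fails if its side conditions are simply omitted.
\begin{itemize}
\item Let $T(x)=x+\sin2\pi x$ on $\R$, and let $\X=\pm1$ with equal probabilities. This vector is symmetric but not spread out. We have $T(\X+a)=\X+T(a)$, so \eqref{eq:main} holds. Yet $T$ has fibres with more than two points.
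\item Let $T(x_1,x_2)=(x_1,\,x_2^2,\,x_2\min(x_1,0))$. Let $\X_1$ be exponential and $\X_2$ an independent standard normal variable. The only fibres with more than one point are $\{(x_1,\pm x_2)\}$ with $x_1\ge0$, so \eqref{eq:main} holds. No polynomial map has the same fibres as $T$. Here $\X$ has a density and all moments, but it is not centered and $-\X$ is not compatible.
\item Properness is also needed. If $\X$ is uniform on $[0,1]^n$, then \eqref{eq:main} holds for every continuous $T$ which has period one in each variable.
\end{itemize}

\medskip
\noindent\textbf{Problem 1.} The first two examples in Remark 2 do not reduce the dimension. Does Corollary \ref{cor:real} hold, without (A), (B) or (C), for every compatible $\X$ which is not almost surely zero? For a general real-valued $T$, our proof leaves out vectors which are not spread out. It also leaves out asymmetric vectors of infinite variance when $T$ is not even.

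\medskip
\noindent\textbf{Problem 2.} As in \cite{KS} and \cite{Cook}, our noncentrality parameter is the statistic itself, evaluated at the shift. One could ask only that the law of $T(\X+a)$ be determined by some continuous real function $\lambda(a)$. Without properness there are examples in which $\lambda$ is not a function of $T$. For independent standard Gumbel variables, $\max_i(\X_i+a_i)$ has the law of $\X_1+\log\sum_ie^{a_i}$. Is there a proper real-valued statistic with such a parameter $\lambda$ for a non-normal i.i.d.\ sample of size $n\geq2$?

\end{document}
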